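# Strong average optimality in denumerable continuous time Markov decision processes with unbounded cost and transition rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the average criterion for denumerable continuous time Markov decision processes with finite action sets, non-negative costs, and possibly unbounded cost and transition rates. We assume that, along a sequence of discount rates tending to zero, two quantities stay bounded at each state: the normalized discounted value, and the advantage of running the system free of charge for an initial period. This is weaker than Sennott's conditions, and it yields a stationary policy that is optimal for the lim sup criterion. If, in addition, expected costs grow subexponentially in time, uniformly over policies, then the same policy is lim inf optimal among all history-dependent policies and is strong average optimal. Neither recurrence nor coercivity is needed. Under exponential growth we find the exact worst-case loss. Under polynomial growth and a bound of bias type, the regret at horizon $T$ is $O(\log^2T)$, and we find the best constant.

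## 1. Introduction

Continuous time Markov decision processes (CTMDP) with denumerably many states are the usual models of controlled queues and populations, where cost and transition rates are often unbounded. For a policy whose average cost converges there are three notions of optimality, of increasing strength. The policy may minimize the lim sup of the average cost, or it may minimize the lim inf. Finally, its cost up to time $T$ may exceed the optimum for horizon $T$ by only $o(T)$. The last property is called strong average optimality; see Flynn [6].

For the lim sup criterion, Sennott [14] obtained optimal stationary policies in discrete time from bounds on the relative discounted values. Continuous time versions, with conditions for the optimality equation (OE), are given by Guo and Hernández-Lerma [8] and by Cao and Xie [3]. Zhang [17] weakened the bounds and allowed explosive processes on Borel spaces. These hypotheses force a constant optimal average cost, and they do not settle the two stronger notions.

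For the lim inf criterion, Bather [2] gave conditions under which a solution of the OE determines a policy that is optimal among stationary policies. Guo and Zhu [9] constructed such a solution. Besides Sennott's bounds and a polynomial growth condition, their theorem needs two conditions of Bather's type. It also needs either coercive costs or the absence of escape to infinity under every stationary policy. The classical verification argument instead requires the expected relative value at time $T$ to be $o(T)$; see [1] for a recent study of this requirement for uncontrolled chains.

In discrete time, Cavazos-Cadena [4] and Ghosh and Marcus [7] obtained the stronger notions for costs that penalize large states. Wei and Chen [16] proved strong average optimality for CTMDP in a weighted norm setting with drift and ergodicity conditions. Closest to our question is the discrete time work of Cavazos-Cadena and Fernández-Gaucherand [5]. They showed that Sennott's conditions give strong average optimality for bounded costs, and they gave a counterexample with unbounded costs.

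Our aim is to find the growth rate that separates these two cases and, at the same time, to weaken Sennott's conditions. For finite action sets and non-negative costs we prove the following.

1. A stationary lim sup optimal policy exists under a condition, Assumption B, that is strictly weaker than Sennott's. The optimal average cost may depend on the state, and the relative values may be unbounded below.
2. Under Assumption B and subexponential growth (Assumption A), this policy is strong average optimal and is lim inf optimal among all history-dependent policies. Thus the theorem of [9] holds, with a stronger conclusion, after its Assumptions B(iii), B(iv) and C are deleted.
3. Item 2 can fail under Sennott's conditions at every positive exponential growth rate. We give an attained bound for the loss.
4. Under Assumption B, polynomial growth of degree $p$ and a finite bias constant $N$, the regret is at most $\big((p+\frac12)N+o(1)\big)\log^2T$. The constant is attained.

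Two ideas come from dynamic programming with bounded payoffs. Values computed after a free initial period are used by Renault [13]. Writing one time weight as a mixture of others is the method of Lehrer and Sorin [10]; see also [12]. We use a mixture whose discount rate increases as the horizon approaches, which controls unbounded costs postponed beyond the horizon.

Section 2 sets up the model. Section 3 collects facts on discounted values. Section 4 contains the main theorem. Section 5 treats a batch service queue and shows that the bounds are sharp.

## 2. Model, notation and definitions

The model consists of:

(i) a denumerable state space $S$;

(ii) finite non-empty action sets $A(i)$, $i\in S$;

(iii) cost rates $r(i,a)\in[0,\infty)$;

(iv) transition rates $q(j\mid i,a)\ge0$ for $j\ne i$, with $q(i,a):=-q(i\mid i,a)=\sum_{j\ne i}q(j\mid i,a)<\infty$.

For a real function $v$ that is bounded below, write $Q^av(i)=\sum_jq(j\mid i,a)v(j)\in(-\infty,\infty]$.

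Let $\Pi$ be the class of randomized history-dependent policies, constructed as in [17, Section 2]. Such a policy chooses a distribution on the available actions as a measurable function of the past states, the past jump times and the current time. Let $F=\prod_iA(i)$ be the class of deterministic stationary policies. It is a compact metrizable space.

We denote the state process by $X_t$, its jump times by $\tau_n$, and its explosion time by $\zeta=\lim_n\tau_n$. From time $\zeta$ on, the process stays in a cemetery state where all functions, including the cost, vanish. During a sojourn in a state, a bar denotes the average over the action distribution prescribed at time $s$ if no jump has yet occurred. We thus write $\bar r(s)$, $\bar q(s)$ and $\bar q(j,s)$.

Let $c_i^\pi(t)$ be the expected cost rate at time $t$ under $\pi$, starting from $i$. For $T\ge0$ and $\alpha>0$ put

$$J_T(\pi,i)=\int_0^Tc_i^\pi(t)\,dt,\qquad V_\alpha(\pi,i)=\int_0^\infty e^{-\alpha t}c_i^\pi(t)\,dt,$$

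$$V^-(\pi,i)=\liminf_{T\to\infty}\frac{J_T(\pi,i)}T,\qquad V^+(\pi,i)=\limsup_{T\to\infty}\frac{J_T(\pi,i)}T .$$

Let $J_T^*(i)$ and $V_\alpha^*(i)$ be the infima of the first two quantities over $\Pi$. A policy is *lim inf optimal* (*lim sup optimal*) if it minimizes $V^-(\cdot,i)$ (respectively $V^+(\cdot,i)$) over $\Pi$ for every $i$. A policy $f$ with finite costs is *strong average optimal* if $J_T(f,i)-J_T^*(i)=o(T)$ for every $i$. By Tonelli's theorem,

$$\alpha V_\alpha(\pi,i)=\alpha^2\int_0^\infty e^{-\alpha T}J_T(\pi,i)\,dT. \tag{2.1}$$

Our growth condition is the following.

**ASSUMPTION A.** *For every $i\in S$ and every $\beta>0$,*

$$\sup_{\pi\in\Pi,\ t\ge0}e^{-\beta t}E_i^\pi V_\beta^*(X_t)<\infty .$$

For comparison, Assumption A of [9] includes the following condition.

**(GZ)** There are non-negative real functions $w_1,\dots,w_k$ and a constant $M$ such that, for all actions, $Q^aw_n\le w_{n+1}$ for $n<k$, $Q^aw_k\le0$, and $r\le MW$, where $W=w_1+\dots+w_k$.

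**REMARK 1.** In [9] the costs are bounded below and are made non-negative by adding a constant. This is harmless for non-explosive policies. We do not assume non-explosion unless we say so.

## 3. Discounted values

The first two lemmas are standard; compare [17, Lemmas 4.1 and 4.2]. We include their short proofs.

**LEMMA 1.** *Let $\alpha>0$.*

(i) *$V_\alpha^*$ is the least $[0,\infty]$-valued fixed point of*

$$\Gamma v(i)=\min_{a\in A(i)}\frac{r(i,a)+\sum_{j\ne i}q(j\mid i,a)v(j)}{\alpha+q(i,a)} .$$

*Any $f_\alpha\in F$ attaining the minimum for $v=V_\alpha^*$ satisfies $V_\alpha(f_\alpha,\cdot)=V_\alpha^*$. If $V_\alpha^*$ is finite, then*

$$\alpha V_\alpha^*(i)=\min_{a\in A(i)}\{r(i,a)+Q^aV_\alpha^*(i)\}, \tag{3.1}$$

*and $f_\alpha$ attains this minimum.*

(ii) *For all $\pi$, $i$ and $t$,*

$$\int_t^\infty e^{-\alpha s}c_i^\pi(s)\,ds\ \ge\ e^{-\alpha t}E_i^\pi V_\alpha^*(X_t),$$

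*with equality if $\pi$ uses $f_\alpha$ after time $t$.*

PROOF. The action sets are finite, so by monotone convergence $v_n=\Gamma^n0$ increases to the least fixed point $v$.

Under any policy, the expected discounted cost before $\tau_n$ is at least $v_n(i)$. Indeed, if this holds for $n$, then the cost before $\tau_{n+1}$ is at least

$$\int_0^\infty e^{-\int_0^s(\alpha+\bar q)}\Big(\bar r(s)+\sum_{j\ne i}\bar q(j,s)v_n(j)\Big)ds\ \ge\ v_{n+1}(i)\int_0^\infty e^{-\int_0^s(\alpha+\bar q)}(\alpha+\bar q(s))\,ds=v_{n+1}(i).$$

If $f$ attains the minimum in $\Gamma v$, the same recursion bounds its cost before $\tau_n$ by $v(i)$. Hence $V_\alpha^*=v=V_\alpha(f,\cdot)$. Rearranging the fixed point equation gives (3.1).

Part (ii) follows by conditioning on the history up to time $t$. On $\{t<\zeta\}$ the continuation of $\pi$ is again a policy. ∎

We fix a choice of $f_\alpha$ for each $\alpha$.

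**LEMMA 2.** *Let $b(i,a)\ge0$, and let $v(t,i)\ge0$ be continuously differentiable in $t\in[0,T]$. Suppose that $\partial_tv+b+Q^av\le0$ for all actions that $\pi$ may use. Then the expected $b$-cost on $[0,T]$ plus $E_i^\pi v(T,X_T)$ is at most $v(0,i)$.*

PROOF. Consider a sojourn in $i$ that begins at $t_0\le T$, and put $P(s)=\exp(-\int_{t_0}^s\bar q)$. Almost everywhere,

$$\frac{d}{ds}\big[P(s)v(s,i)\big]\le-P(s)\Big(\bar b(s)+\sum_{j\ne i}\bar q(j,s)v(s,j)\Big).$$

Integrating over $[t_0,T]$ shows that the $b$-cost up to $\tau_n\wedge T$ plus $v(\tau_n\wedge T,X_{\tau_n\wedge T})$ is a non-negative supermartingale in $n$. Fatou's lemma completes the proof. ∎

**LEMMA 3.** (i) *Assumption A holds if $\sup_\pi V_\beta(\pi,i)<\infty$ for all $i$ and $\beta>0$. In particular, it holds if $\sup_{\pi,t}e^{-\epsilon t}c_i^\pi(t)<\infty$ for all $i$ and $\epsilon>0$.*

(ii) *The drift inequalities in* (GZ) *imply $E_i^\pi W(X_t)\le(1+t)^{k-1}W(i)$ for all $\pi\in\Pi$. Hence* (GZ) *implies Assumption A.*

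PROOF. Part (i) follows from Lemma 1(ii). For (ii), apply Lemma 2 with $b=0$ and

$$v(t,i)=\sum_{1\le l\le n\le k}\frac{(T-t)^{n-l}}{(n-l)!}\,w_n(i).$$

Here $v(T,\cdot)=W$ and $v(0,\cdot)\le(1+T)^{k-1}W$. ∎

We now define the *delayed value* of state $i$:

$$m_i(\alpha)=\alpha\inf\big\{E_i^\pi V_\alpha^*(X_t):\ \pi\in\Pi,\ t\ge0,\ J_t(\pi,i)<\infty\big\}. \tag{3.2}$$

It is the best normalized discounted cost when an initial period of any deterministic length is free of charge. The choice $t=0$ gives $m_i(\alpha)\le\alpha V_\alpha^*(i)$. Let $R(i)$ be the set of states reachable from $i$, including $i$ itself.

**LEMMA 4.** *Fix $i\in S$.*

(i) *Suppose that $J_t(\pi,i)<\infty$ for all $t$. If $\chi\ge0$ is right-continuous and $e^{\alpha s}\chi(s)$ is non-decreasing on $[0,\infty)$, then*

$$\int_0^\infty\chi(s)c_i^\pi(s)\,ds\ \ge\ m_i(\alpha)\int_0^\infty\chi(s)\,ds .$$

(ii) *The function $m_i$ is non-increasing. Hence*

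$$g(i):=\lim_{\alpha\downarrow0}m_i(\alpha)=\sup_{\alpha>0}m_i(\alpha)$$

*exists in $[0,\infty]$.*

(iii) $m_i(\alpha)\ge\alpha\inf_{j\in R(i)}V_\alpha^*(j)$.

PROOF. (i) Write $e^{\alpha s}\chi(s)=\nu([0,s])$ for a measure $\nu$. By Tonelli's theorem and Lemma 1(ii),

$$\int_0^\infty\chi c_i^\pi=\int\nu(dt)\int_t^\infty e^{-\alpha s}c_i^\pi(s)\,ds\ \ge\ m_i(\alpha)\int\frac{e^{-\alpha t}}\alpha\,\nu(dt)=m_i(\alpha)\int_0^\infty\chi .$$

(ii) Let $\beta<\alpha$. Take $\pi$ and $t$ for which $J_t(\pi,i)$ and $E_i^\pi V_\beta^*(X_t)$ are finite. Let $\pi'$ follow $\pi$ up to $t$ and use $f_\beta$ afterwards. Then $V_\beta(\pi',i)<\infty$, so (i) applies to $\pi'$ with $\chi(s)=\beta e^{-\beta(s-t)}1_{\{s\ge t\}}$. This gives $\beta E_i^\pi V_\beta^*(X_t)\ge m_i(\alpha)$. Now take the infimum.

(iii) Let $b=\inf_{R(i)}V_\alpha^*$. We may assume $b>0$. Take $\pi$ and $t$ for which $J_t(\pi,i)$ and $E_i^\pi V_\alpha^*(X_t)$ are finite, and let $\pi'$ switch to $f_\alpha$ at $t$. Then $V_\alpha(\pi',i)<\infty$, so the expected discounted cost incurred between $\tau_n$ and $\zeta$ tends to zero.

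Conditioning at $\tau_n$ shows that this cost is at least $bE_i^{\pi'}e^{-\alpha\tau_n}$. Hence $\zeta=\infty$ almost surely under $\pi'$. Therefore $X_t\in R(i)$ almost surely under $\pi$, and $E_i^\pi V_\alpha^*(X_t)\ge b$. ∎

## 4. Average criterion

The next assumption bounds the advantage of a free initial period, separately at each state.

**ASSUMPTION B.** *There is a sequence $\alpha_n\downarrow0$ such that, for every $i\in S$,*

$$\sup_n\alpha_nV_{\alpha_n}^*(i)<\infty\qquad\text{and}\qquad h(i):=\sup_n\Big[V_{\alpha_n}^*(i)-\frac{m_i(\alpha_n)}{\alpha_n}\Big]<\infty .$$

Sennott's conditions take the following form.

**(S)** There are $\alpha_n\downarrow0$, a state $k_0$, a constant $N^*$ and a real function $H\ge0$ such that $\sup_n\alpha_nV_{\alpha_n}^*(k_0)<\infty$ and

$$N^*\le u_n(i):=V_{\alpha_n}^*(i)-V_{\alpha_n}^*(k_0)\le H(i),\qquad i\in S,\ n\ge1 .$$

**LEMMA 5.** *Let $\alpha_n\downarrow0$ and $\sup_n\alpha_nV_{\alpha_n}^*(i)<\infty$ for all $i$. Each of the following implies Assumption B.*

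(i) *$\sup_n\big[V_{\alpha_n}^*(i)-\inf_{R(i)}V_{\alpha_n}^*\big]<\infty$ for every $i$.*

(ii) *No policy is explosive, and there are bounded functions $\gamma_n$ and real functions $w,H\ge0$ such that, for all $n$, $a$ and $i$,*

$$Q^a\gamma_n\ge0,\qquad -w\le V_{\alpha_n}^*-\gamma_n\le H,\qquad \sup_{\pi,t}E_i^\pi w(X_t)<\infty .$$

*In particular,* (S) *implies Assumption B.*

PROOF. Part (i) follows from Lemma 4(iii), and (S) is a special case of it. For (ii), Lemma 2 applied to $\sup\gamma_n-\gamma_n$ gives $E_i^\pi\gamma_n(X_t)\ge\gamma_n(i)$. Hence

$$E_i^\pi V_{\alpha_n}^*(X_t)\ge V_{\alpha_n}^*(i)-H(i)-E_i^\pi w(X_t).\qquad∎$$

With constant $\gamma_n$, condition (ii) covers the usual weighted norm bounds under a geometric drift condition [8, 16]; see also [15] for state-dependent lower bounds. It also covers every finite model, multichain or not. In that case $V_\alpha^*=\gamma/\alpha+O(1)$ for some function $\gamma$ [11], and (3.1) gives $Q^a\gamma\ge0$.

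The following lemma is the main estimate. It uses neither Assumption A nor Assumption B.

**LEMMA 6.** *Let $g(i)<\infty$ and $T>0$.*

(i) *Suppose that $J_t(\pi,i)<\infty$ for all $t$. If $0=t_0<t_1<\dots<t_n\le T$ and $0<\beta_1\le\dots\le\beta_n$, then*

$$J_T(\pi,i)\ \ge\ \sum_{j=1}^n(t_j-t_{j-1})\,m_i(\beta_j)-\sum_{j=1}^n\int_T^\infty e^{-\beta_j(s-t_j)}c_i^\pi(s)\,ds. \tag{4.1}$$

(ii) *For every $\pi\in\Pi$, $\beta>0$ and integer $n\ge2$,*

$$J_T(\pi,i)\ \ge\ T\int_0^{1-1/n}m_i(\beta/x)\,dx-n\,e^{-\beta T}E_i^\pi V_\beta^*(X_T). \tag{4.2}$$

PROOF. (i) Put $\Phi_0=0$ and define recursively

$$\chi_j(s)=\begin{cases}1-\Phi_{j-1}(s),&0\le s\le t_j,\\ \big(1-\Phi_{j-1}(t_j)\big)e^{-\beta_j(s-t_j)},&s>t_j,\end{cases}\qquad \Phi_j=\Phi_{j-1}+\chi_j .$$

By induction, for $j\ge1$ the function $\Phi_j$ is continuous, non-increasing and integrable, takes values in $[0,1]$, and equals $1$ on $[0,t_j]$. Thus $I_j:=\int_0^\infty\Phi_j\ge t_j$. Also $\chi_j\ge0$, and $e^{\beta_js}\chi_j(s)$ is non-decreasing.

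Put $\mu_j=m_i(\beta_j)$ for $j\le n$, and $\mu_{n+1}=0$. By Lemma 4(ii), $\mu_j\ge\mu_{j+1}$. Lemma 4(i) and summation by parts give

$$\int_0^\infty\Phi_nc_i^\pi\ \ge\ \sum_{j=1}^n\mu_j(I_j-I_{j-1})=\sum_{j=1}^n(\mu_j-\mu_{j+1})I_j\ \ge\ \sum_{j=1}^n(\mu_j-\mu_{j+1})t_j=\sum_{j=1}^n\mu_j(t_j-t_{j-1}).$$

On $[0,T]$ we have $\Phi_n\le1$, and for $s\ge T$ we have $\Phi_n(s)\le\sum_je^{-\beta_j(s-t_j)}$. This proves (4.1).

(ii) We may assume that $J_T(\pi,i)$ and $E_i^\pi V_\beta^*(X_T)$ are finite and that $\pi$ uses $f_\beta$ after time $T$. Then $V_\beta(\pi,i)<\infty$, so (i) applies. Take

$$t_j=\frac{jT}n,\qquad \beta_j=\frac{\beta T}{T-t_j},\qquad 1\le j\le n-1 .$$

For $s\ge T$ we have $e^{-\beta_j(s-t_j)}=e^{-\beta T}e^{-\beta_j(s-T)}\le e^{-\beta s}$. By Lemma 1(ii), each integral in (4.1) is therefore at most $e^{-\beta T}E_i^\pi V_\beta^*(X_T)$.

The first sum in (4.1) equals $(T/n)\sum_{l=1}^{n-1}m_i(\beta n/l)$. Since $m_i(\beta/x)$ is non-decreasing in $x$, this is at least the first term on the right of (4.2). ∎

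When $g$ is finite, define

$$F^*=\Big\{f\in F:\ \sup_{T\ge0}\big[J_T(f,i)-g(i)T\big]<\infty\ \text{ for all }i\in S\Big\}.$$

**THEOREM 1.** *Suppose that Assumption B holds.*

(i) *The function $g$ is finite, and $\lim_{\alpha\downarrow0}\alpha V_\alpha^*(i)=g(i)$ for all $i$. Every limit point $f^*$ of $\{f_{\alpha_n}\}$ satisfies*

$$J_T(f^*,i)\le g(i)T+h(i),\qquad i\in S,\ T\ge0. \tag{4.3}$$

*In particular, $F^*$ is not empty.*

(ii) *Every $f\in F^*$ is lim sup optimal, and $J_T(f,i)/T\to g(i)$. For every $\pi\in\Pi$ and $\beta>0$ with $V_\beta(\pi,i)<\infty$,*

$$V^-(\pi,i)\ \ge\ \int_0^1m_i(\beta/x)\,dx. \tag{4.4}$$

*Consequently $V^-(\pi,i)\ge g(i)$ if $V_\beta(\pi,i)<\infty$ for all $\beta>0$.*

(iii) *If Assumption A also holds, then $J_T^*(i)/T\to g(i)$ for all $i$. Every $f\in F^*$ is then strong average optimal and lim inf optimal in $\Pi$.*

(iv) *Suppose that, at a state $i$, there are constants $C$ and $p\ge0$ with $c_i^\pi(t)\le C(1+t)^p$ for all $\pi$ and $t$. Suppose also that*

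$$N(i):=\limsup_{\alpha\downarrow0}\frac{g(i)-m_i(\alpha)}\alpha<\infty .$$

*Then every $f\in F^*$ satisfies*

$$\limsup_{T\to\infty}\frac{J_T(f,i)-J_T^*(i)}{\log^2T}\ \le\ \Big(p+\frac12\Big)N(i). \tag{4.5}$$

(v) *If* (S) *holds, then $g$ is constant, and $(u_n,f_{\alpha_n})$ has pointwise limit points. Each limit point $(u^*,f^*)$ satisfies*

$$g\ \ge\ r(i,f^*(i))+Q^{f^*(i)}u^*(i)\ \ge\ \min_{a\in A(i)}\{r(i,a)+Q^au^*(i)\},\qquad i\in S. \tag{4.6}$$

*Every $f\in F$ attaining the minimum at all states belongs to $F^*$. If moreover $Q^aH(i)<\infty$ for all $i$ and $a$, then both inequalities in* (4.6) *are equalities, so the OE holds.*

PROOF. (i) Since $m_i(\alpha_n)\le\alpha_nV_{\alpha_n}^*(i)$, we have $g(i)<\infty$. Write $f_n=f_{\alpha_n}$. Then $J_T(f_n,i)<\infty$, so the pair $(f_n,T)$ is allowed in (3.2). By Lemma 1(ii) and Assumption B,

$$\begin{aligned}e^{-\alpha_nT}J_T(f_n,i)&\le V_{\alpha_n}^*(i)-e^{-\alpha_nT}E_i^{f_n}V_{\alpha_n}^*(X_T)\\&\le h(i)+\frac{1-e^{-\alpha_nT}}{\alpha_n}\,m_i(\alpha_n)\ \le\ h(i)+g(i)T .\end{aligned}$$

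Pass to a subsequence along which $f_n\to f^*$, and let $U\subset S$ be finite. For large $n$ we have $f_n=f^*$ on $U$. Hence the expected cost of $f^*$ up to the earlier of $T$ and the exit time from $U$ is at most $h(i)+g(i)T$. As $U\uparrow S$, the exit times increase to a limit that is at least $\zeta$. Monotone convergence gives (4.3).

By (2.1) and (4.3),

$$m_i(\alpha)\le\alpha V_\alpha^*(i)\le\alpha V_\alpha(f^*,i)\le g(i)+\alpha h(i).$$

Letting $\alpha\downarrow0$ completes the proof of (i).

(ii) For every $\pi$, (2.1) gives

$$V^+(\pi,i)\ge\limsup_{\alpha\downarrow0}\alpha V_\alpha(\pi,i)\ge\lim_{\alpha\downarrow0}m_i(\alpha)=g(i).$$

So every $f\in F^*$ is lim sup optimal.

Suppose that $V_\beta(\pi,i)<\infty$. By Lemma 1(ii), the term subtracted in (4.2) is at most $nV_\beta(\pi,i)$. Divide by $T$, let $T\to\infty$, and then let $n\to\infty$. This gives (4.4). By monotone convergence, the right side of (4.4) tends to $g(i)$ as $\beta\downarrow0$.

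By (2.1), all discounted costs of a policy $f\in F^*$ are finite. Hence $V^-(f,i)\ge g(i)\ge V^+(f,i)$.

(iii) For fixed $n$ and $\beta$, Assumption A bounds the term subtracted in (4.2) uniformly in $\pi$ and $T$. Therefore

$$\liminf_{T\to\infty}\frac{J_T^*(i)}T\ge\int_0^{1-1/n}m_i(\beta/x)\,dx .$$

Let $n\to\infty$ and then $\beta\downarrow0$. Together with (4.3), this gives $J_T^*(i)/T\to g(i)$. The remaining assertions follow from (ii).

(iv) Fix $N'>N(i)$ and $\eta>0$. Put $\ell=\log T$ and $s_j=Te^{-j\eta}$. Let $n$ be the largest $j$ with $s_j\ge\ell^{3/2}$, so that $n\le\ell/\eta$ and $s_n<e^\eta\ell^{3/2}$. We apply (4.1) with

$$t_j=T-s_j,\qquad \beta_j=\frac{\log(T^ps_j)}{s_j}.$$

For large $T$, the $\beta_j$ increase with $j$, and

$$\beta_js_j\ge1,\qquad 1/T\le\beta_j\le(p+1)\ell^{-1/2}.$$

In particular, $m_i(\beta_j)\ge g(i)-N'\beta_j$ for all $j\le n$.

For $y\ge0$ we have $1+T+y\le T(2+\beta_jy)$. With $C'=C\int_0^\infty e^{-x}(2+x)^p\,dx$, every policy therefore satisfies

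$$\int_T^\infty e^{-\beta_j(s-t_j)}c_i^\pi(s)\,ds\le e^{-\beta_js_j}\frac{C'T^p}{\beta_j}=\frac{C'}{\beta_js_j}\le C'.$$

Moreover,

$$\sum_{j=1}^n(t_j-t_{j-1})\beta_j=(e^\eta-1)\sum_{j=1}^n(p\ell+\ell-j\eta)\le\frac{e^\eta-1}\eta\Big(p+\frac12\Big)\ell^2 .$$

Taking the infimum over $\pi$ in (4.1), we obtain

$$g(i)T-J_T^*(i)\le N'\,\frac{e^\eta-1}\eta\Big(p+\frac12\Big)\ell^2+g(i)e^\eta\ell^{3/2}+\frac{C'\ell}\eta .$$

For $f\in F^*$ we have $J_T(f,i)\le g(i)T+O(1)$. Divide by $\ell^2$ and let $T\to\infty$. Then let $\eta\downarrow0$ and $N'\downarrow N(i)$ to get (4.5).

(v) This is the usual vanishing discount argument [8, 9, 14]. Since $\alpha_nu_n(i)\to0$, part (i) shows that $g$ is constant. Limit points exist by a diagonal argument. By (3.1), for every $a\in A(i)$,

$$\alpha_nV_{\alpha_n}^*(i)=r(i,f_{\alpha_n}(i))+Q^{f_{\alpha_n}(i)}u_n(i)\le r(i,a)+Q^au_n(i).$$

Along the chosen subsequence, $f_{\alpha_n}(i)=f^*(i)$ eventually. Since $u_n\ge N^*$, Fatou's lemma gives (4.6). If $Q^aH(i)<\infty$, dominated convergence gives $g\le r(i,a)+Q^au^*(i)$, and the equalities follow.

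Finally, let $f$ attain the minimum. Lemma 2 with $b=r$ and $v(t,i)=u^*(i)-N^*+g(T-t)$ gives $J_T(f,i)\le gT+u^*(i)-N^*$. Hence $f\in F^*$. ∎

**REMARK 2.** Theorem 1 contains [9, Theorem 1]. Condition (GZ) gives our Assumption A and the finiteness of $V_\alpha^*$. Assumptions B(i) and B(ii) of [9] are the bounds on $u_n$ in (S) and the condition $Q^aH<\infty$. By (3.1) at $k_0$, they imply that $\alpha_nV_{\alpha_n}^*(k_0)$ is bounded, so (S) holds. Parts (i), (iii) and (v) now give all the conclusions of [9], with optimality in $\Pi$ in place of $F$. Assumptions B(iii), B(iv) and C of [9] are not used. For non-negative costs, its Assumption 2 is not used either.

**REMARK 3.** Under (S) we have $V_\beta^*\le V_{\alpha_n}^*(k_0)+H$ whenever $\alpha_n\le\beta$. So Assumption A holds if $\sup_{\pi,t}e^{-\beta t}E_i^\pi H(X_t)<\infty$ for all $i$ and $\beta>0$. Subexponential growth of the expected bound on the relative values thus replaces the sublinear growth in the classical verification argument.

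If $g$ is constant and $V_\alpha^*\ge g/\alpha-N$ on $S$ for all small $\alpha$, then $N(i)\le N$ by Lemma 4(iii). This is why we call $N(i)$ a bias constant.

**REMARK 4.** The proofs of (ii)–(iv) use only that $g$ is finite and $F^*$ is not empty. They therefore also apply under the conditions of Zhang [17]. In our setting these say that $V^+(\pi,j)<\infty$ for some $\pi$ and $j$, and that $\liminf_{\alpha\downarrow0}[V_\alpha^*(i)-\inf_SV_\alpha^*]<\infty$ for each $i$.

Indeed, [17, Theorem 3.1 and its proof] then gives $f\in F$ and a real function $u\ge0$ such that

$$r(i,f(i))+Q^{f(i)}u(i)\le\gamma:=\limsup_{\alpha\downarrow0}\alpha\inf_SV_\alpha^*<\infty .$$

Lemma 2 gives $J_T(f,i)\le\gamma T+u(i)$. Hence $g\equiv\gamma$ by (2.1) and Lemma 4(iii), and $f\in F^*$.

Assumption C of [9] requires either that $\min_ar(j,a)\to\infty$, or that the limit matrix $p^\infty_{ij}(f)=\lim_{t\to\infty}P_i^f(X_t=j)$ be stochastic for every $f\in F$. The next result shows that, for optimality within $F$, one may keep that assumption and drop the growth condition instead.

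**COROLLARY 1.** *Suppose that* (S) *holds and that no $f\in F$ is explosive.*

(i) *If $\{j:\min_ar(j,a)<\gamma\}$ is finite for every $\gamma<g$, then the conclusions of Theorem 1(iii) hold.*

(ii) *If $f\in F$ and $\sum_jp^\infty_{ij}(f)=1$, then $V^-(f,i)\ge g$.*

PROOF. By (S) and Theorem 1(i), $\alpha_n\inf_SV_{\alpha_n}^*\to g$.

(i) We may assume $g>0$. Fix $\gamma\in(0,g)$, let $U$ be the corresponding finite set, and choose $\alpha$ with $\alpha\inf_SV_\alpha^*>\gamma$. Let $V_\alpha^M$ be the discounted value for the cost $r\wedge M$. As $M\to\infty$, it increases to a fixed point of $\Gamma$ that is at most $V_\alpha^*$. By minimality, the limit is $V_\alpha^*$.

Choose $M\ge\gamma$ with $\alpha V_\alpha^M\ge\gamma$ on $U$. Let $\sigma$ be the hitting time of $U$ under an optimal stationary policy of the truncated model. For every $j$,

$$\alpha V_\alpha^M(j)\ge E_j\big[\gamma(1-e^{-\alpha\sigma})+\gamma e^{-\alpha\sigma}\big]=\gamma .$$

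By Lemma 4, the function $g$ of the truncated model is at least $\gamma$. That model has bounded costs, so (4.2), used as in the proof of Theorem 1(iii), gives $\liminf_TJ_T^*(i)/T\ge\gamma$. Let $\gamma\uparrow g$.

(ii) The vector $\nu_j=p^\infty_{ij}(f)$ is an invariant probability. By Fatou's lemma and invariance,

$$V^-(f,i)\ge\sum_j\nu_jr(j,f(j))=\alpha_n\sum_j\nu_jV_{\alpha_n}(f,j)\ge\alpha_n\inf_SV_{\alpha_n}^*\to g.\qquad∎$$

## 5. Examples

The first example is a queue to which Theorem 1 applies although (S) fails. The other two show that (4.4) and (4.5) are attained.

**EXAMPLE 1.** Consider a batch service queue in which waiting is free during a grace period. The states are the pairs $(i,e)$, with $i\ge0$ and $e\in\{0,1\}$, together with an absorbing state $z$.

Customers arrive at rate $\lambda(i)>0$, where $\lambda(i)=o(i)$. The grace period ends, and $e$ changes from $0$ to $1$, at rate $\eta>0$. The holding cost rate is $ei$. There are three actions:

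- *wait* has no further effect;
- *serve* costs an extra $c_0\ge0$ per unit time and moves the system to $(0,0)$ at rate $1$;
- *outsource* moves the system to $z$ at rate $1$.

In $z$ the cost rate is $\kappa>0$. No policy is explosive. The model has the following properties.

(1) *Assumption A holds.* Given $\epsilon>0$, choose $C>0$ with $\lambda(i)\le\epsilon(i+C)$ for all $i$. Apply Lemma 2 to $v=\exp(\epsilon(T-t))(i+C)$, taking $i=0$ at $z$. Expected cost rates are then $O(\exp(\epsilon t))$ uniformly in $\pi$, so Lemma 3(i) applies.

(2) *Assumption B holds.* Let $Y_t$ be the pure birth process with rates $\lambda(\cdot)$, and put

$$H(i)=c_0+\int_0^\infty \exp(-t)\,E_iY_t\,dt<\infty,\qquad b_\alpha=\min\{V_\alpha^*(0,0),V_\alpha^*(z)\}\le\kappa/\alpha .$$

Serving or outsourcing until the corresponding jump occurs gives $V_\alpha^*(i,e)\le H(i)+b_\alpha$.

For a lower bound, let $\sigma$ be the hitting time of $\{(0,0),z\}$ under $f_\alpha$. Before $\sigma$ both coordinates can only increase, and the cost rate is below $\kappa$ only if $e=0$ or $i<\kappa$. Hence, at every state,

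$$V_\alpha^*\ \ge\ b_\alpha+E\int_0^\sigma \exp(-\alpha t)(r-\alpha b_\alpha)\,dt\ \ge\ b_\alpha-\kappa\Big(\frac1\eta+\sum_{j<\kappa}\frac1{\lambda(j)}\Big).$$

Since $R(z)=\{z\}$, Lemma 5(i) applies.

By Theorem 1, a strong average optimal stationary policy exists for every $\kappa$.

The cost is not coercive, and the policy that always waits escapes to infinity, so Assumption C of [9] fails. Serving at all times gives $g(0,0)\le H(0)$ by the renewal reward theorem, whereas $g(z)=\kappa$. For $\kappa>H(0)$ the optimal average cost is therefore not constant, and both (S) and the conditions of [17] fail.

**A construction.** Examples 2 and 3 use a chain of blocks, each consisting of a cheap passage followed by an expensive state.

Let $\varepsilon:[0,\infty)\to[0,1]$ be non-decreasing, with $\varepsilon(\alpha)\le N\alpha$ for some constant $N$. For each $n\ge1$, take an integer $L_n$, a number $G_n\ge1$, and a function $\Lambda_n:(0,L_n]\to[0,\infty)$. In both examples $G_n$ and $\Lambda_n$ are determined by $L_n$. We may thus choose $L_1<L_2<\cdots$ successively, with $L_1$ as large as needed, so that

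$$C_n:=4+\sum_{k<n}(2+G_k)L_k\le\log L_n .$$

Let $\delta_n\le1/(G_nL_n^2)$ be the reciprocal of an integer. Block $n$ consists of the states $(n,s)$ with $s\in\{0,\delta_n,2\delta_n,\dots,L_n\}$. There is also an absorbing state $z$ with cost rate $1$.

- At $(n,s)$ with $s>0$ there is one action. The cost rate is $1-d_n(s)$, where $d_n(s)=\varepsilon(\Lambda_n(s)/s)$. The process moves to $(n,s-\delta_n)$ at rate $1/\delta_n$.
- At $(n,0)$ the cost rate is $1+G_n$ and the jump rate is $1/L_n$. The action *continue* leads to $(n+1,L_{n+1})$, and the action *stop* leads to $z$.

No policy is explosive. Let $i_0=(1,L_1)$, and let $f^\infty$ be the policy that always continues. Put $D_n(s)=\delta_n\sum_{0<y\le s}d_n(y)$, the sum being over grid points, and $D_n=D_n(L_n)$. We require that

$$(1+\Lambda_n(s))\,e^{\Lambda_n(s)}D_n(s)\le sG_n\qquad\text{whenever }d_n(s)>0. \tag{5.1}$$

**LEMMA 7.** *Under* (5.1):

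(i) *for all $\alpha>0$ and all states $(n,s)$,*

$$\frac{1-\varepsilon(\alpha)}\alpha\le V_\alpha^*(n,s)\le\frac1\alpha+G_nL_n ;$$

*hence* (S) *holds with $k_0=z$ and $Q^aH<\infty$, we have $g=1$, and $m_i(\alpha)\ge1-\varepsilon(\alpha)$ for all $i$;*

(ii) *for $T_n=L_n-1$,*

$$J_{T_n}(f^\infty,i_0)\le T_n-D_n+\log L_n .$$

PROOF. (i) Stopping at the end of the current block gives the upper bound.

For the lower bound, let $I(s)$ be the expected discounted integral of $r-1+\varepsilon(\alpha)$ from $(n,s)$ until the block is left. We show that $I(s)\ge0$ by induction along the grid. Clearly $I(0)\ge0$. If $d_n(s)\le\varepsilon(\alpha)$, then $I(s)\ge I(s-\delta_n)/(1+\alpha\delta_n)\ge0$.

Otherwise $\alpha s<\Lambda_n(s)$, because $\varepsilon$ is non-decreasing. Using $(1+\alpha\delta_n)^{-s/\delta_n}\ge e^{-\alpha s}$ and (5.1), we get

$$I(s)\ge\frac{e^{-\alpha s}G_n}{\alpha+1/L_n}-D_n(s)\ge\frac{e^{-\Lambda_n(s)}sG_n}{1+\Lambda_n(s)}-D_n(s)\ge0 .$$

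The integrand is also non-negative at $z$. Summing over the blocks visited gives the lower bound. The remaining assertions follow from $V_\alpha^*(z)=1/\alpha$ and Lemma 4(iii).

(ii) The time $\theta_k$ needed to pass from $(k,L_k)$ to $(k,0)$ has mean $L_k$ and variance $L_k\delta_k\le1/(G_kL_k)\le1$.

We first bound the expected cost in excess of rate $1$ before time $T_n$. The states $(k,0)$ with $k<n$ contribute at most $\sum_{k<n}G_kL_k$. By Chebyshev's inequality, those with $k\ge n$ contribute at most

$$\sum_{k\ge n}G_kT_n\,P(\theta_k\le T_n)\le\sum_{k\ge n}(L_k-T_n)^{-2}<2 .$$

Now let $\sigma_n$ be the hitting time of $(n,0)$. The expected saving in block $n$ before time $T_n$ is at least $D_n-E(\sigma_n-T_n)^+$, and

$$E(\sigma_n-T_n)^+\le2\sum_{k<n}L_k+E|\theta_n-L_n|+1\le2\sum_{k<n}L_k+2 .$$

Together these bounds give $J_{T_n}(f^\infty,i_0)\le T_n-D_n+C_n$. ∎

**EXAMPLE 2 (exponential growth).** Fix $\beta>0$ and any non-increasing function $\mu:(\beta,\infty)\to[0,1]$. Put $\varepsilon=0$ on $[0,\beta]$ and $\varepsilon=1-\mu$ on $(\beta,\infty)$, so that $\varepsilon(\alpha)\le\alpha/\beta$. Take

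$$\Lambda_n\equiv\beta L_n-\sqrt{L_n}>0,\qquad G_n=(1+\Lambda_n)e^{\Lambda_n}.$$

Condition (5.1) holds because $D_n(s)\le s$.

(1) *The costs grow at exponential rate at most $\beta$.* We have $(1+\beta\delta_n)^{-L_n/\delta_n}\le e^{-\beta L_n+\beta^2/2}$. Hence

$$\sup_\pi V_\beta(\pi,i_0)\le\frac1\beta+e^{\beta^2/2}\sum_nL_n(1+\beta L_n)e^{-\sqrt{L_n}}<\infty .$$

The same bound holds from any other state after adding one finite term for the current block. So the requirement in Assumption A is met at every discount rate that is at least $\beta$.

(2) *Equality holds in* (4.4). The monotone function $\varepsilon$ is continuous almost everywhere, so dominated convergence gives $D_n/L_n\to\int_0^1\varepsilon(\beta/x)\,dx$. By Lemma 7 and (4.4),

$$\int_0^1\mu(\beta/x)\,dx\le\int_0^1m_{i_0}(\beta/x)\,dx\le V^-(f^\infty,i_0)\le\int_0^1\mu(\beta/x)\,dx .$$

In particular, take $\mu=0$. Then (S) and the OE hold, and every policy attaining the minimum in the OE has average cost $1$. Yet the stationary policy $f^\infty$ has $V^-(f^\infty,i_0)=0$. Thus Theorem 1(iii) fails if Assumption A is required only above some positive rate, however small that rate is.

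**EXAMPLE 3 (polynomial growth).** Fix $p\ge0$ and $N>0$, and write $\ell_n=\log L_n$. Take $\varepsilon(\alpha)=\min\{1,N\alpha\}$, $G_n=L_n^p$, and

$$\Lambda_n(s)=\begin{cases}\log(G_ns/\ell_n^4),&s\ge\ell_n^4,\\0,&s<\ell_n^4 .\end{cases}$$

(1) *Condition* (5.1) *holds.* For large $L_1$ we have $0\le\Lambda_n\le(p+1)\ell_n$ and $d_n(s)=N\Lambda_n(s)/s$. Therefore

$$D_n=N\int_{\ell_n^4}^{L_n}\frac{p\ell_n+\log(s/\ell_n^4)}s\,ds+O(1)=\Big(p+\frac12+o(1)\Big)N\ell_n^2. \tag{5.2}$$

The ratio of the left side of (5.1) to its right side is at most $(1+(p+1)\ell_n)D_n/\ell_n^4$. This is below $1$ when $L_1$ is large.

(2) *The hypotheses of Theorem 1(iv) hold.* Put $y(n,s)=1+L_1+\dots+L_n-s$ and $y(z)=1$. This function increases only by steps $\delta_n\le1$, taken at rate $1/\delta_n$. Hence $Q^ay^l\le2^ly^{l-1}$ for all integers $l\ge1$.

Apply Lemma 3(ii) to suitable multiples of $y^l,y^{l-1},\dots,1$. This gives $\sup_\pi E_i^\pi y(X_t)^l=O((1+t)^l)$. By Jensen's inequality, the same holds with $p$ in place of $l$. Since $r\le2y^p$, the growth hypothesis follows. Lemma 7(i) gives $N(i_0)\le N$.

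(3) *The policy $f^\infty$ is not in $F^*$.* By Lemma 7(i), for every $n$,

$$\liminf_{\alpha\downarrow0}\big[V_\alpha(f^\infty,i_0)-1/\alpha\big]\ge\sum_{k\le n}(G_kL_k-D_k)-N .$$

The right side tends to infinity with $n$. By (2.1), this is impossible for a policy in $F^*$.

(4) *Equality holds in* (4.5). By (3), every $f\in F^*$ stops at some block, so $J_T(f,i_0)\ge T-O(1)$. Lemma 7(ii) and (5.2) give

$$\limsup_{T\to\infty}\frac{J_T(f,i_0)-J_T^*(i_0)}{\log^2T}\ge\Big(p+\frac12\Big)N .$$

Comparing with (4.5), we find that $N(i_0)=N$ and that equality holds for every $f\in F^*$. So the constant $p+\frac12$ cannot be lowered for any $p\ge0$, even under (S).
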